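\documentclass[3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\begin{frontmatter}

\title{The degree at which U-statistics stop being minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A U-statistic is the best unbiased estimator of its mean. We determine how fast the kernel degree $m$ can grow with the sample size $n$ before a biased estimator does better in worst-case squared error. The transition occurs at $m\asymp n^{1/3}(\log n/\log\log n)^{2/3}$. Below a constant multiple of this degree, every U-statistic is asymptotically minimax with the exact constant, uniformly over kernels and sample spaces and with no condition on the rank. Above a larger multiple, its risk can exceed the minimax risk by a diverging factor. The proof rests on new finite-sample bounds, which enclose both the worst-case variance and the minimax risk between explicit multiples of Hoeffding's first-order lower bound. As an application, we show that kernels of polynomially bounded size remain minimax for all $m=o(\sqrt{n/\log n})$.
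\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be independent draws from an unknown law $P$ on a measurable space $(M,\mathcal M)$. Let $h\colon M^m\to\R$ be a bounded, measurable, symmetric and non-constant kernel of degree $m\le n$. The parameter $\theta(P)\equiv\int h\,dP^m$ is estimated without bias by the U-statistic
\[
U_n\equiv\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}h(X_{i_1},\dots,X_{i_m})
\]
of \citet{Hoeffding1948}. The space and the kernel may change with $n$, and our main results involve no quantitative bound on $h$. We write $[k]\equiv\{1,\dots,k\}$, $(a)_k$ for the falling factorial and $\varepsilon_x$ for the point mass at $x$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For $j\in[m]$, the canonical projections of $h$ at $P$ and their second moments are
\[
g_j(x_1,\dots,x_j;P)\equiv\int h\,d\big[(\varepsilon_{x_1}-P)\times\dots\times(\varepsilon_{x_j}-P)\times P^{m-j}\big],
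\qquad \delta_j(P)\equiv\int g_j^2\,dP^j .
\]
We also put $\zeta_1\equiv\delta_1$ and $\zeta_m\equiv\var_P[h]$. The \emph{rank} of $h$ at $P$ is the least $j$ with $\delta_j>0$. We have the standard expansions
\begin{gather}
\theta(Q)-\theta(P)=\sum_{j=1}^m\binom mj\int g_j\,d(Q-P)^j,\qquad
U_n-\theta(P)=\sum_{j=1}^m\binom mj\binom nj^{-1}\sum_{i_1<\dots<i_j}g_j(X_{i_1},\dots,X_{i_j}),\label{expansions}\\
\var_P[U_n]=\sum_{j=1}^m v_j,\qquad v_j\equiv\binom mj^2\binom nj^{-1}\delta_j .\label{variance}
\end{gather}

By \citet{Halmos1946}, no estimator that is unbiased for all $P$ has a smaller variance than \eqref{variance}. This does not say whether \eqref{variance} measures the difficulty of estimating $\theta$, or mostly the cost of unbiasedness. To decide that, one has to compare
\[
V_n\equiv\sup_P\var_P[U_n]\qquad\text{with}\qquad R_n\equiv\inf_T\sup_P\E_P\big[(T-\theta(P))^2\big],
\]
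where $P$ ranges over all laws on $M$ and $T$ over all estimators. For a fixed kernel, asymptotic efficiency is classical \citep{KoshevnikLevit1976}. In subsampled ensembles and robust mean estimation, however, $m$ grows like a power of $n$ \citep{Peng2022,Minsker2022}, and that theory no longer applies. In this article we find, up to a constant factor, the largest degree for which $V_n/R_n\to1$ whatever the kernel.

\section{Main results}\label{sec:main}

Sharpening \citet[Theorem 5.2]{Hoeffding1948}, \citet{Nikoo2026} showed that a kernel of rank at least $d$ at $P$ satisfies
\begin{equation}\label{NZL}
\binom md B_{n,m}(d)\,\delta_d\le\var_P[U_n]\le B_{n,m}(d)\,\zeta_m,\qquad B_{n,m}(d)\equiv\binom md\Big/\binom nd\le\Big(\frac mn\Big)^d .
\end{equation}
Define
\[
\sigma^2\equiv m^2\sup_P\zeta_1(P)\qquad\text{and}\qquad\kappa\equiv\sqrt{m^3/n}.
\]
Thus $\sigma^2$ is the largest variance of the influence function $mg_1$. The lower bound in \eqref{NZL} at $d=1$, and the upper bound at $d=2$ applied to the H\'ajek remainder, give
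\begin{equation}\label{old}
\frac{\sigma^2}n\le V_n\le\frac{\sigma^2}n+B_{n,m}(2)\sup_P\zeta_m(P).
\end{equation}
The two sides can be exponentially far apart. For example, let $M=\{-1,1\}$ and let $\theta$ be the Chebyshev polynomial of degree $m$ in $\E[X_1]$. Then $\sigma\le m$, while $\zeta_m\ge\delta_m=4^{m-1}$ at the uniform law.

Our first result, proven in \ref{sec:pf1}, removes $\zeta_m$ from the upper bound and extends the lower bound to all estimators. Below, $U_n^{(-i)}$ is the U-statistic computed without the $i$-th sample point.

\begin{theorem}[Variance and minimax risk in terms of the first projection]\label{thm:bounds}
For every kernel of degree $m<n$,
\begin{equation}\label{sandwich}
\frac{\sigma^2}{(\sqrt n+m)^2}\le R_n\le V_n\le\Lambda_{n,m}^2\,\frac{\sigma^2}n,
\qquad\text{where}\quad
\Lambda_{n,m}\equiv\prod_{l=1}^m\frac{\sqrt n+\sqrt l}{\sqrt n-\sqrt l}\le e^{4\kappa}.
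\end{equation}
In addition:
\begin{enumerate}[(i)]
\item $\sigma\le m\sup_P|\theta(P)-a|$ for every $a\in\R$.
\item At every point of $M^n$,
\begin{equation}\label{jack}
\sum_{i=1}^n\big(U_n-U_n^{(-i)}\big)^2\le\Lambda_{n,m}^2\frac{\sigma^2}n
\qquad\text{and}\qquad
\max_{i\in[n]}\big|U_n-U_n^{(-i)}\big|\le\frac{2m\Lambda_{n,m}\sigma}n .
\end{equation}
\end{enumerate}
\end{theorem}

For $m=1$ the first inequality in \eqref{sandwich} is an equality, by the minimax theorem of \citet{HodgesLehmann1950} for a bounded mean. For $m=o(n^{1/3})$, the theorem gives $R_n\sim V_n\sim\sigma^2/n$ uniformly over all kernels.

We will see that the formula $\sigma^2/n$ breaks down once $m/n^{1/3}\to\infty$. Minimaxity survives this breakdown, but only for a while. Let $\rho_{n,m}$ be the supremum of $V_n/R_n$ over all sample spaces and all kernels of degree $m$. Our main result is proven in \ref{sec:pf2} and \ref{sec:pf3}.

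\begin{theorem}[The minimaxity threshold]\label{thm:threshold}
Let
\[
m_n^*\equiv n^{1/3}\Big(\frac{\log n}{\log\log n}\Big)^{2/3}.
\]
There are absolute constants $0<c<C<\infty$ such that, as $n\to\infty$:
\begin{enumerate}[(i)]
\item If $m\le c\,m_n^*$, then $\rho_{n,m}\to1$.
\item If $C\,m_n^*\le m\le n$, then $\rho_{n,m}\to\infty$. This already happens on a sample space with $O(m_n^*)$ points.
\end{enumerate}
\end{theorem}

The proof allows $c=1/150$. We do not know whether $c$ and $C$ can be taken arbitrarily close to each other.

Part (i) cannot come from an information bound along a one-dimensional family of laws $P$, since such a bound only sees $\sigma$. We pass instead to a finite population of about $n\log^3n$ points and tilt its law exponentially by a second U-statistic. The tilt is chosen so that the observed sample has score approximately proportional to $U_n-\theta$. The resulting experiment is asymptotically Gaussian whatever the rank of the kernel. For part (ii) we build a parameter of rank about $\log n/\log\log n$ at the uniform law. It vanishes there to such a high order that, close to that law, reporting zero is far more accurate than reporting $U_n$.

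We are not aware of an earlier comparison of $V_n$ and $R_n$ that is uniform over kernels of growing degree. The closest results, those of \citet{Peng2022} and \citet{Nikoo2026}, control the variance at a given $P$ through $\zeta_m$, and do not concern biased estimators. Several of our tools have precedents. The first inequality in \eqref{sandwich} uses a weighted van Trees argument \citep{GillLevit1995}. The last one combines the Dirichlet weights of the Bayesian bootstrap \citep{Rubin1981} with the classical fact that sampling without replacement is a P\'olya urn with negative reinforcement. The scale $m^3/n$, and the idea of treating an expectation as a low-degree function of one sampling parameter, appear in the work of \citet{Zhandry2012} on quantum query complexity; see also \citet{Chailloux2018}. Our counterexample uses fast decreasing polynomials in the spirit of \citet{IvanovTotik1990}, and random polynomials in the spirit of \citet[Chapter 6]{Kahane1985}.

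The next proposition, also proven in \ref{sec:pf3}, shows that the exponential dependence on $\kappa$ in Theorem~\ref{thm:bounds} is correct.

\begin{proposition}[Optimality of the growth of $\Lambda_{n,m}$]\label{prop:sharp}
There are absolute constants $c,C>0$ such that, whenever $C\le\kappa\le n^{1/20}$, some kernel of degree $m$ satisfies
\[
V_n\ge e^{c\kappa}\,\frac{m^2}n\sup_P\theta(P)^2\ge e^{c\kappa}\,\frac{\sigma^2}n .
\]
\end{proposition}

Replacing $h$ by $U_{m'}$, for $m\le m'\le n$, raises the degree without changing $\theta$, $U_n$ or $\sigma$. Counterexamples therefore persist at larger degrees, and our results locate three distinct transitions. Uniformly over kernels:
\begin{itemize}
\item $V_n$ has the order of Hoeffding's lower bound $\sigma^2/n$ if and only if $\kappa=O(1)$.
\item $U_n$ is asymptotically minimax up to $\kappa\asymp\log n/\log\log n$. Between these first two scales, the minimax risk itself can be much larger than $\sigma^2/n$.
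\item For parameters with $|\theta|\le1$, we have $V_n\to0$ if $\kappa\le(\log n)/25$, while $V_n$ can diverge if $\kappa\ge C\log n$.
\end{itemize}

\section{Application to kernels of moderate size}\label{sec:app}

Theorem~\ref{thm:threshold} allows the kernel to be far larger than the parameter it represents. Kernels used in practice, such as the prediction of a tree grown on bounded responses, usually have a known bound. Put
\[
L\equiv\log\big(2m\sup|h|/\sigma\big)\ge\log2 .
\]
The bound \eqref{old} gives $V_n\le(1+e^{2L}/(4n))\sigma^2/n$, so it yields $V_n\sim\sigma^2/n$ when $e^{2L}=o(n)$. The following consequence of our method, proven in \ref{sec:pf4}, has a condition that is linear in $L$.

\begin{corollary}[Minimaxity for kernels of moderate size]\label{cor:bounded}
If $n\ge3m^2$, then $V_n\le\exp\big(8m\sqrt{L/n}\big)\,\sigma^2/n$. Consequently $R_n\sim V_n\sim\sigma^2/n$ whenever $m^2L=o(n)$.
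\end{corollary}

In particular, if $\sup|h|/\sigma$ is bounded by any fixed power of $n$, then $U_n$ is asymptotically minimax for all $m=o(\sqrt{n/\log n})$. The corollary also shows that a kernel which fails to be minimax at $m\asymp m_n^*$ must have $\sup|h|/\sigma\ge\exp(n^{1/3-o(1)})$.

\appendix

\section{Proof of Theorem~\ref{thm:bounds}}\label{sec:pf1}

We use two classical inequalities \citep[Section 5.1]{BorweinErdelyi1995}. The Bernstein--Szeg\H{o} inequality states that a real trigonometric polynomial $\tau$ of degree at most $m$ satisfies $\tau'^2+m^2\tau^2\le m^2\sup\tau^2$. Schur's inequality states that a polynomial $q$ of degree at most $m-1$ with $|q(t)|\sqrt{t(1-t)}\le1$ on $[0,1]$ satisfies $|q|\le2m$ there.

\paragraph{The lower bound and property (i)}
Fix $P$ with $\zeta_1>0$, and put $u_s\equiv\cos(s/2)+\zeta_1^{-1/2}g_1\sin(s/2)$ for $s\in\R$. With a dot denoting differentiation in $s$,
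\begin{equation}\label{circle}
\int u_s^2\,dP=1,\qquad\int u_s\dot u_s\,dP=0,\qquad\int\dot u_s^2\,dP=\tfrac14 .
\end{equation}
So $P_s\equiv u_s^2P$ is a probability measure. The function $\tau(s)\equiv\theta(P_s)$ is a trigonometric polynomial of degree at most $m$, and $\tau'(0)=m\zeta_1^{1/2}$. The Bernstein--Szeg\H{o} inequality for $\tau-a$ proves (i).

Let $H\equiv\sup|\tau'|\ge m\zeta_1^{1/2}$. After changing the sign of $h$ if necessary, $\tau'(s_0)=H$ for some $s_0$. The Bernstein--Szeg\H{o} inequality for $\tau'$ shows that $\arccos(\tau'/H)$ is $m$-Lipschitz. Hence
\[
\tau'(s)\ge Hq(s),\qquad q(s)\equiv\cos(m(s-s_0)),\qquad\text{on } I\equiv\{s:|s-s_0|\le\pi/(2m)\}.
\]
Let $T$ be an estimator with maximal risk $R$. We may assume that it is bounded, by truncating it to the range of $\theta$. Put $\psi_s\equiv\prod_{i=1}^nu_s(x_i)$ and $b\equiv\sqrt n/m$, so that $\partial_s(q^b\psi_s^2)=q^{b-1}\psi_s(b\dot q\psi_s+2q\dot\psi_s)$. Integration by parts, the Cauchy--Schwarz inequality and \eqref{circle} give
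\[
H\int_Iq^{b+1}\le\int_I\tau'q^b=\int_I\!\int(T-\tau)\,\partial_s(q^b\psi_s^2)\,dP^n\,ds
\le\Big(R\int_Iq^{b-1}\Big)^{1/2}\Big(\int_Iq^{b-1}(b^2\dot q^2+nq^2)\Big)^{1/2}.
\]
Since $\dot q^2=m^2(1-q^2)$ and $\int_Iq^{b+1}=\frac b{b+1}\int_Iq^{b-1}$, we get
\[
R\ge\frac{H^2b}{(b+1)(bm^2+n)}=\frac{H^2}{(\sqrt n+m)^2}.
\]
Taking the supremum over $P$ proves the first inequality in \eqref{sandwich}. The second is trivial.

\paragraph{Two pointwise bounds}
Along a segment $P_t=(1-t)P+tQ$, we have $\frac d{dt}\theta(P_t)=m\int g_1(\cdot\,;P_t)\,d(Q-P)$. The variance of a function under $P_t$ is at least $t(1-t)$ times the squared difference of its means under $P$ and $Q$. So this derivative, a polynomial of degree at most $m-1$, is bounded in absolute value by $\sigma/\sqrt{t(1-t)}$. Integrating, and separately applying Schur's inequality at $t=0$ with $Q=\varepsilon_x$, we obtain
\begin{equation}\label{osc}
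|\theta(Q)-\theta(P)|\le\pi\sigma\qquad\text{and}\qquad|g_1(x;P)|\le2\sigma\qquad\text{for all }P,Q,x.
\end{equation}

\paragraph{An extrapolation formula}
Let $\mathcal F_{n,m}$ be the space of functions $f(y)=p(y)/\prod_{l=1}^m(n+ly)$, where $p$ is a real polynomial of degree at most $m$. Let
\[
\mathcal B(s)\equiv\prod_{l=1}^m\frac{\sqrt n+\mathrm is\sqrt l}{\sqrt n-\mathrm is\sqrt l},
\]
and let $\omega_{n,m}$ be its real part on $\R$, so that $|\omega_{n,m}|\le1$. For $f\in\mathcal F_{n,m}$, the function $f(s^2)\mathcal B(s)=p(s^2)/\prod_l(\sqrt n-\mathrm is\sqrt l)^2$ is bounded and analytic on the closed upper half-plane. Also $\mathcal B(\mathrm i)=1/\Lambda_{n,m}$. The Poisson formula at $s=\mathrm i$ therefore gives
\begin{equation}\label{extrap}
f(-1)=\Lambda_{n,m}\,\E\big[\omega_{n,m}(S)f(S^2)\big],\qquad S\text{ standard Cauchy}.
\end{equation}

Fix $x_1,\dots,x_n\in M$. For $y>0$, let $W=(W_1,\dots,W_n)$ be Dirichlet distributed with all parameters equal to $1/y$, and put $P_W\equiv\sum_iW_i\varepsilon_{x_i}$. If $k\le m+1$ and the index $i$ occurs $k_i$ times in $(i_1,\dots,i_k)$, then
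\begin{equation}\label{urn}
\nu_y(i_1,\dots,i_k)\equiv\E[W_{i_1}\cdots W_{i_k}]=\frac{\prod_{i}\prod_{l=0}^{k_i-1}(1+ly)}{\prod_{l=0}^{k-1}(n+ly)} .
\end{equation}
This function of $y$ belongs to $\mathcal F_{n,m}$. At $y=-1$ it equals $1/(n)_k$ if the indices are distinct, and $0$ otherwise. It follows that
\begin{equation}\label{Uextrap}
f(y)\equiv\E[\theta(P_W)]\quad\text{belongs to }\mathcal F_{n,m}\text{ and satisfies}\quad f(-1)=U_n(x_1,\dots,x_n).
\end{equation}

\paragraph{Property (ii) and the upper bound}
In the same way, $a_i(y)\equiv n\,\E[W_i\,g_1(x_i;P_W)]$ belongs to $\mathcal F_{n,m}$. Its value at $-1$ is the average of $h$ over the $m$-subsets containing $i$, minus the average over those not containing $i$. A fraction $m/n$ of the subsets contain $i$, so
\begin{equation}\label{ai}
U_n-U_n^{(-i)}=\frac mn\,a_i(-1).
\end{equation}
For $y>0$, we have $\E[W_i]=1/n$. The Cauchy--Schwarz inequality and \eqref{osc} then give
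\begin{equation}\label{aibound}
\frac1n\sum_ia_i(y)^2\le\E\Big[\sum_iW_i\,g_1(x_i;P_W)^2\Big]=\E[\zeta_1(P_W)]\le\frac{\sigma^2}{m^2},\qquad|a_i(y)|\le2\sigma .
\end{equation}
Applying \eqref{extrap} to each $a_i$ and using Minkowski's inequality proves \eqref{jack}.

The Efron--Stein inequality \citep[Theorem 3.1]{BLM2013} states that $\var[Z]\le\sum_i\E[(Z-Z_i)^2]$ whenever $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$-th one. Hence
\begin{equation}\label{product}
\var[U_n]\le\Lambda_{n,m}^2\,\sigma^2/n\qquad\text{under every product law on }M^n .
\end{equation}
This contains the last inequality in \eqref{sandwich}.

Finally, $\operatorname{artanh}x\le x/\sqrt{1-x^2}$ gives $\log\Lambda_{n,m}\le2\sqrt m\sum_{l=1}^m(n-l)^{-1/2}$. The summands increase with $l$, so their average is at most their average over $l\in[n-1]$. The latter is at most $(2\sqrt{n-1}-1)/(n-1)\le2/\sqrt n$. Thus $\log\Lambda_{n,m}\le4\kappa$. \qed

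\section{Proof of Theorem~\ref{thm:threshold}(i)}\label{sec:pf2}

We use the following observation repeatedly. Suppose a symmetric function of $n$ variables is a sum of bounded functions of at most $k\le n$ variables each. Averaging over permutations shows that it is a U-statistic of degree $k$. If its values lie in $[0,a]$, then its constant $\sigma$ is at most $ka/2$, by Theorem~\ref{thm:bounds}(i).

\begin{lemma}[Gaussian moment generating function at any rank]\label{lem:mgf}
Let $n\to\infty$ with $\kappa=o(\log n)$. Uniformly over sample spaces, laws $P$ and kernels of degree $m$ with $V_n\le n^{1/10}$,
\[
\log\E_P[e^{U_n}]=\theta(P)+\tfrac12\var_P[U_n]+o(1).
\]
\end{lemma}

\begin{proof}
Put $b\equiv\Lambda_{n,m}\sigma/\sqrt n$ and $a\equiv2mb/\sqrt n$. Extend the sample to an infinite one. Let $\mathcal E_k$ be generated by the symmetric functions of $X_1,\dots,X_k$ and by $X_{k+1},X_{k+2},\dots$. Then $U_n-\theta=\sum_{k>n}\Delta_k$, where $\Delta_k\equiv U_{k-1}-U_k$ are reverse martingale differences.

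Given $\mathcal E_k$, the variable $\Delta_k$ is uniformly distributed over the $k$ numbers $U_k^{(-i)}-U_k$. Since $\Lambda_{k,m}\le\Lambda_{n,m}$, \eqref{jack} gives
\[
|\Delta_k|\le a,\qquad\Gamma_k\equiv\E[\Delta_k^2\mid\mathcal E_k]\le nb^2/k^2 .
\]
So $\Gamma\equiv\sum_{k>n}\Gamma_k\le b^2$, and $\E[\Gamma]=\var[U_n]$.

If $|t|a\le1$, then $\log\E[e^{t\Delta_k}\mid\mathcal E_k]$ is at most $t^2\Gamma_k$ and equals $\frac12t^2\Gamma_k(1+O(|t|a))$. The product of the factors $e^{t\Delta_k}/\E[e^{t\Delta_k}\mid\mathcal E_k]$ over $k>n$ has mean one, by bounded convergence. Therefore
\begin{equation}\label{mart}
\E[e^{t(U_n-\theta)}]\le e^{t^2b^2}\quad\text{if }|t|a\le1,\qquad\qquad
\E[e^{U_n-\theta-\Gamma/2}]=e^{O(ab^2)}\quad\text{if }a\le1 .
\end{equation}

Under the hypotheses, $\Lambda_{n,2m}=n^{o(1)}$ and $m/\sqrt n\le n^{-1/6+o(1)}$. By \eqref{old}, also $b\le n^{1/20+o(1)}$. Thus $a\to0$ and $ab^2\to0$, and it remains to replace $\Gamma$ by its mean in \eqref{mart}.

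The variable $\Gamma$ is a convex combination of the variables $k(k-1)\Gamma_k/n$, $k>n$. Each of these is a U-statistic of degree $2m$ in $k$ sample points, with values in $[0,b^2]$. Its own constants $b$ and $a$ are therefore at most
\[
b'\equiv\Lambda_{n,2m}\,mb^2/\sqrt n\le n^{-1/15+o(1)}\qquad\text{and}\qquad4mb'/\sqrt n,
\]
respectively. Apply the first bound in \eqref{mart} to each of them with $t=\pm n^{1/9}$. By Jensen's and Markov's inequalities, for every fixed $\eta>0$,
\[
\PR\big(|\Gamma-\E[\Gamma]|>\eta\big)\le2\exp\big(-\eta n^{1/9}+n^{4/45+o(1)}\big).
\]
Also $\E[e^{2(U_n-\theta)}]\le\exp(n^{1/10+o(1)})$. By the Cauchy--Schwarz inequality, the integral of $e^{U_n-\theta}$ over this event tends to zero. The second bound in \eqref{mart} now places $\E[e^{U_n-\theta-\E[\Gamma]/2}]$ between $e^{-\eta/2}-o(1)$ and $e^{\eta/2}+o(1)$. As $\eta$ is arbitrary, the lemma follows.
\end{proof}

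Since $\rho_{n,m}$ is nondecreasing in $m$, we may take $m=\lfloor m_n^*/150\rfloor$. Then $\kappa\to\infty$ and $\kappa=o(\log n)$. Consider any sequence of kernels of this degree. We must show that $\liminf R_n/V_n\ge1$. Put
\[
A\equiv\lceil\log^3n\rceil,\qquad N\equiv An,\qquad J\equiv\lceil20\kappa\rceil .
\]
Since $60/150^{3/2}<1/30$, we have $(2eA)^J\le n^{1/30+o(1)}$.

\paragraph{Step 1: reduction to a finite population}
We construct an estimator $\tilde T(X_1,\dots,X_n)$ such that
\begin{equation}\label{finite}
\E_\mu\big[(\tilde T-U_N)^2\big]\le(1+o(1))R_n\qquad\text{uniformly over exchangeable laws }\mu\text{ on }M^N .
\end{equation}
It suffices to treat the case where $(X_1,\dots,X_N)$ is a uniformly random permutation of fixed points $x_1,\dots,x_N$. Define $W$, $P_W$ and $f(y)$ as in \ref{sec:pf1}, now for these $N$ points. Let $T$ be a bounded estimator with maximal risk $R\le(1+1/n)R_n$.

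Independently of the permutation, draw $W$ and then $n$ independent indices from $W$. Rename the distinct indices $1,2,\dots$ in order of first appearance, and call the result $I_1,\dots,I_n\in[n]$. By symmetry, $(X_{I_1},\dots,X_{I_n})$ has the same law as a sample of size $n$ from the random measure $P_W$. Let $T_y(X_1,\dots,X_n)$ be the average of $T(X_{I_1},\dots,X_{I_n})$ over the indices. Then
\[
\|T_y-f(y)\|_2\le\sqrt R+\var[\theta(P_W)]^{1/2}.
\]

The Poincar\'e inequality for a Dirichlet law with total parameter $\alpha$ \citep{Shimakura1977,Stannat2000} states that, for polynomials $\varphi$,
\[
\var[\varphi(W)]\le\frac1\alpha\,\E\Big[\sum_iW_i(\partial_i\varphi)^2-\Big(\sum_iW_i\,\partial_i\varphi\Big)^2\Big].
\]
Here $\alpha=N/y$, and for $\varphi(W)=\theta(P_W)$ the expression in brackets is $m^2\zeta_1(P_W)\le\sigma^2$. Together with \eqref{osc}, this gives $\var[\theta(P_W)]^{1/2}\le\sigma\min(\sqrt{y/N},\pi)$.

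Define $\tilde T\equiv\Lambda_{N,m}\E_S[\omega_{N,m}(S)T_{S^2}]$. By \eqref{extrap}, \eqref{Uextrap} and Minkowski's inequality,
\[
\|\tilde T-U_N\|_2\le\Lambda_{N,m}\Big(\sqrt R+C\sigma\frac{\log N}{\sqrt N}\Big).
\]
We have $\Lambda_{N,m}\le e^{4\kappa/\sqrt A}\to1$. Also $\sigma\log N/\sqrt N=o(\sigma/\sqrt n)=o(\sqrt{R_n})$ by \eqref{sandwich}. This proves \eqref{finite}.

\paragraph{Step 2: the tilting statistic}
Choose $P$ with $\var_P[U_n]\sim V_n$. Unless indicated otherwise, all moments and projections below refer to $P$. By \eqref{variance} and Theorem~\ref{thm:bounds} at sample size $\lfloor n/2\rfloor$, for large $n$,
\[
\sum_j2^jv_j\le V_{\lfloor n/2\rfloor}\le3e^{12\kappa}\sigma^2/n\le3e^{12\kappa}V_n .
\]
Since $2^{20}>e^{13}$, it follows that
\begin{equation}\label{tail}
\sum_{j>J}v_j=o(V_n).
\end{equation}

Let $c_0,\dots,c_J$ be the values at $A$ of the Lagrange basis polynomials for the nodes $0,1/J,\dots,1$. Then $\sum_kc_k=1$ and $\sum_k|c_k|\le(2AJ)^J/J!\le(2eA)^J$. The number $\gamma_j\equiv\sum_kc_k(k/J)^j$ is the value at $A$ of the interpolant of $z^j$, so $\gamma_j=A^j$ for $j\le J$. For every $j$ we have $0\le\gamma_j\le A^j$, because all the terms and the remainder in Newton's interpolation formula for $z^j$ at $A$ are nonnegative. Hence
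\begin{equation}\label{weights}
w_j\equiv\gamma_jB_{N,n}(j)\in[0,1]\quad\text{for all }j\in[m],\qquad\min_{j\le J}w_j\ge(1-J/n)^J\to1 .
\end{equation}

Consider the parameter
\[
\vartheta(Q)\equiv\sum_{k=0}^Jc_k\,\theta\Big(P+\frac kJ(Q-P)\Big).
\]
It has a bounded kernel of degree $m$, and by \eqref{expansions} its canonical projections at $P$ are $\gamma_jg_j$. For $z\in[0,1]$, write $Q_z=P+z(Q-P)$. The influence function of $Q\mapsto\theta(Q_z)$ is $zmg_1(\cdot\,;Q_z)$ up to an additive constant. Its variance under $Q$ is at most $z\sigma^2$, because $zQ\le Q_z$. So the constant $\sigma$ of $\vartheta$ is at most $(2eA)^J\sigma$.

Let $F$ and $G$ be the U-statistics of $\theta$ and $\vartheta$ based on $X_1,\dots,X_N$, centered under $P^N$ and divided by $\sqrt{V_n}$. Let $G_n\equiv\E[G\mid X_1,\dots,X_n]$. By \eqref{expansions}, \eqref{tail} and \eqref{weights},
\begin{equation}\label{moments}
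\var[G_n]=\frac{\sum_jw_j^2v_j}{V_n}\to1,\qquad\cov(F,G)=\frac{\sum_jw_jv_j}{V_n}\to1,\qquad\var[F]\le\frac1A\to0 .
\end{equation}
Moreover, by \eqref{product} and $\sigma^2\le nV_n$,
\begin{equation}\label{crude}
F\text{ and }G\text{ have variance at most }n^{1/15+o(1)}\text{ under every product law on }M^N .
\end{equation}

\paragraph{Step 3: a Gaussian limit experiment}
For fixed $\lambda\in\R$, let $\mu_\lambda$ be the exchangeable law with density $e^{\lambda G}/\E[e^{\lambda G}]$ with respect to $P^N$. By \eqref{crude}, Lemma~\ref{lem:mgf} applies to $\lambda G$ and to $\lambda G\pm F$. With \eqref{moments}, it gives $\E_{\mu_\lambda}[e^{\pm F}]\to e^{\pm\lambda}$. Since $x^2\le e^x+e^{-x}-2$,
\begin{equation}\label{target}
\E_{\mu_\lambda}\big[(F-\lambda)^2\big]\to0 .
\end{equation}

For fixed values of $X_1,\dots,X_n$, the function $G$ is a U-statistic of degree $m$ in the other $N-n$ variables. The bound \eqref{crude} covers product laws whose first $n$ factors are point masses. So Lemma~\ref{lem:mgf} gives, uniformly in $X_1,\dots,X_n$,
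\[
\log\E[e^{\lambda G}\mid X_1,\dots,X_n]=\lambda G_n+\tfrac12\lambda^2Y+o(1),\qquad Y\equiv\var[G\mid X_1,\dots,X_n].
\]
Now $Y$ is a U-statistic of degree $2m$ in $X_1,\dots,X_n$, with values in $[0,n^{1/15+o(1)}]$. By Theorem~\ref{thm:bounds}, $\var[Y]\le n^{-1/3+2/15+o(1)}\to0$. Also $\var[G]=\var[G_n]+\E[Y]$. The log-likelihood ratio of $\mu_\lambda$ to $\mu_0$, based on $X_1,\dots,X_n$ alone, is therefore
\[
\lambda G_n-\tfrac12\lambda^2+o_{\mu_0}(1).
\]
Finally, $G_n$ is a U-statistic of degree $m$. Its variance under $Q^n$ is at most that of $G$ under $Q^n\times P^{N-n}$. So Lemma~\ref{lem:mgf} applies to $tG_n$ for each fixed $t$, and $G_n$ is asymptotically standard normal under $\mu_0$.

The experiments in which one observes $X_1,\dots,X_n$ under $\mu_\lambda$ are thus locally asymptotically normal with unit information. By the H\'ajek--Le Cam minimax theorem \citep[Theorem 3.11.5]{vdVW1996}, every sequence of estimators $\hat\lambda$ in these experiments satisfies
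\[
\sup_{I\subset\R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\lambda\in I}\E_{\mu_\lambda}\big[(\hat\lambda-\lambda)^2\big]\ge1 .
\]
Take $\hat\lambda=(\tilde T-\theta(P))/\sqrt{V_n}$. By \eqref{finite} and \eqref{target}, its risk at each $\lambda$ is at most $R_n/V_n+o(1)$. Hence $\liminf R_n/V_n\ge1$. \qed

\section{Proofs of Proposition~\ref{prop:sharp} and Theorem~\ref{thm:threshold}(ii)}\label{sec:pf3}

Let $n$ be large, and let $j$ be an integer with $2\le j\le n^{1/20}$. Let $K$ be the least even integer that is at least $(j^2n)^{1/3}$. Then $K^2\le n$, $j^2=o(K)$ and $j\log n=o(K^{1/4})$. Take $M=[K]$, identify a law with its probability vector $p$, and let $p_0$ be the uniform law. Every polynomial of degree at most $m$ in $p$ is the mean of a kernel of degree $m$. Put
\[
t\equiv n\|p-p_0\|_2^2\le n,\qquad u\equiv(\sqrt{p_1},\dots,\sqrt{p_K}),\qquad u_0\equiv K^{-1/2}(1,\dots,1),
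\]
and let $\beta\in[0,\pi/2]$ be the angle between $u$ and $u_0$. Our parameter is the product of a bump function $\Psi$ and a homogeneous polynomial $Q$.

\paragraph{The bump function}
For odd $D\ge3$, let
\[
\chi_D(x)\equiv\frac{\sin Dx}{D\sin x}=\frac1D\sum_{|k|<D/2}\cos2kx .
\]
This is an even polynomial in $\cos x$ of degree $D-1$, and
\begin{equation}\label{dirichlet}
|\chi_D(x)|\le\min\Big(1,\frac1{D|\sin x|}\Big),\qquad\chi_D(x)^2\le\Big(1+\frac{D^2x^2}9\Big)^{-1}\quad\text{for }0\le x\le\frac\pi2 .
\end{equation}
For $Dx\ge\pi$, the second bound follows from the first. For $Dx\le\pi$, the inequality $\cos y\le1-2y^2/\pi^2$ on $[-\pi,\pi]$ gives $0\le\chi_D(x)\le1-D^2x^2/18$, which also implies it.

Let $l_0$ be the least integer with $3^{1-l_0}\le K^{-1/2}$, and define
\[
w\equiv\prod_{l=2}^{l_0}\chi_{3^l}^{\,a_l},\qquad a_l\equiv\lceil25\cdot4^{-l}K\rceil .
\]
Then $|w|\le1$ and $w$ has degree $O(K)$. Also $a_l\ge K^{1/3}$, because $\log4/\log9<2/3$.

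Let $\mathcal V\equiv\{\pm K^{-1/2}\}^K$, and let $\beta_v$ be the angle between $u$ and $v\in\mathcal V$. We have $\sin\beta_v=\|v-\langle u,v\rangle u\|_2$, and $u$ has nonnegative coordinates. So if $\sin\beta_v\le r\le1$, one of the two signs occurs at most $Kr^2$ times in $v$. There are at most $2(e/r^2)^{Kr^2}$ such $v$. For $r=3^{2-l}$, this count is at most $2e^{a_l}$. On the other hand, $\sin\beta_v\ge3^{1-l}$ implies $|w(\beta_v)|\le3^{-a_l}$ by \eqref{dirichlet}. Summing over the shells $3^{1-l}\le\sin\beta_v\le3^{2-l}$, we get
\begin{equation}\label{shells}
\sum_{v:\,\sin\beta_v\ge K^{-1/2}}|w(\beta_v)|\le2l_0(e/3)^{K^{1/3}}\le e^{-K^{1/4}} .
\end{equation}
Every $v\ne\pm u_0$ contains both signs, and so is included in this sum.

Let $D$ be the least odd integer that is at least $24\sqrt{n/K}$, and set
\[
\phi\equiv\chi_D^{2j}\,w,\qquad\Psi(p)\equiv\frac12\sum_{v\in\mathcal V}\phi(\beta_v).
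\]
The sum is a polynomial in $u$ that is even in each coordinate. So $\Psi$ is a polynomial in $p$, of degree $O(jD+K)=O(K)$. By \eqref{shells},
\begin{equation}\label{Psi1}
\big|\Psi(p)-\phi(\beta)\mathbf1\{\sin\beta<K^{-1/2}\}\big|\le e^{-K^{1/4}} .
\end{equation}
Suppose $\sin\beta<K^{-1/2}$. Then $\|u-u_0\|_2\le\beta\le2K^{-1/2}$, so $|p_i-1/K|\le4K^{-1/2}|u_i-K^{-1/2}|$ for each $i$. Hence $4t\le64n\beta^2/K\le D^2\beta^2/9$. By \eqref{dirichlet} and \eqref{Psi1}, for every $p$,
\begin{equation}\label{Psi2}
|\Psi(p)|\le(1+4t)^{-j}+e^{-K^{1/4}},\qquad\text{while}\qquad\Psi(p_0)=1+o(1).
\end{equation}

\paragraph{The homogeneous factor}
Put $k\equiv K/2$. For $i\in[k]$, let $\psi_i\equiv\sqrt{n/2}\,(\mathbf1_{\{2i-1\}}-\mathbf1_{\{2i\}})$ and $z_i\equiv\E_p[\psi_i]$, so that $\|z\|_2^2\le t$. For independent standard normal variables $\xi_S$, define
\[
Q(z)\equiv\alpha\sum_{S\subset[k],\,|S|=j}\xi_S\prod_{i\in S}z_i,\qquad\alpha^2\equiv K^{j-1}\Big/\binom kj,\qquad
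N_l(z)^2\equiv\sum_{|S|=l}(\partial_SQ(z))^2 .
\]
Here $\partial_S$ is the mixed partial derivative in the variables indexed by $S$, and $N_0=|Q|$. Note that $\alpha^2/j!=(1+o(1))2^j/K$.

Fix a unit vector $z$ and $0\le l\le j$. Then $\E[N_l(z)^2]\le\alpha^2\binom kl/(j-l)!$. By the Cauchy--Schwarz inequality, $N_l(z)$ is a Lipschitz function of $\xi$ with squared constant at most $\alpha^2\binom jl/(j-l)!$. By Bernstein's inequality along great circles, the supremum of $N_l$ over the unit sphere is at most twice its maximum over a geodesic $1/(2j)$-net. Such a net can be chosen with at most $(Cj)^k$ points. Gaussian concentration and a union bound therefore let us fix $\xi$ so that $\sum_S\xi_S^2\ge\frac12\binom kj$ and
\[
N_l(z)^2\le\frac{C\alpha^2}{(j-l)!}\Big\{\binom kl+\binom jlk\log j\Big\}\|z\|_2^{2(j-l)}\qquad\text{for all }z\text{ and }0\le l\le j .
\]
For $l\ge1$ we have $k\binom jl\le j\binom kl$ and $K^{-l}\binom kl\le2^{-l}/l!$. Consequently
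\begin{equation}\label{Qbounds}
Q(z)^2\le Cj\,(2t)^j,\qquad\sum_{l=1}^jK^{-l}N_l(z)^2\le\frac{Cj^2}K(1+2t)^j .
\end{equation}

Let $\psi_S$ be the symmetrization of $\bigotimes_{i\in S}\psi_i$. The parameter $Q(z)$ has the kernel $\alpha\sum_S\xi_S\psi_S$ of degree $j$. The conditional expectation of this kernel given $l$ arguments is $\binom jl^{-1}\sum_{|S|=l}\partial_SQ(z)\,\psi_S$. The functions $\psi_S$ with $|S|=l$ have disjoint supports and second moments at most $(np_{\max})^l/l!$, where $p_{\max}\equiv\max_ip_i$. By \eqref{variance}, the corresponding U-statistic $\hat Q_{n'}$ from $n'$ sample points satisfies
\begin{equation}\label{varQ}
\var_p[\hat Q_{n'}]\le\sum_{l=1}^j\frac{(np_{\max})^l}{(n')_l}N_l(z)^2 .
\end{equation}
At $p_0$ the kernel is completely degenerate and equality holds. This gives $\var_{p_0}[\hat Q_n]\ge K^{-j}\alpha^2\sum_S\xi_S^2\ge1/(2K)$.

\paragraph{The parameter}
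Let $\theta(p)\equiv Q(z)\Psi(p)$. For an absolute constant $C_1\ge1$, both $K$ and the degree of $\theta$ are at most $C_1(j^2n)^{1/3}$. The Taylor expansion of $\theta$ at $p_0$ begins with the term $\Psi(p_0)Q(z)$ of order $j$. By \eqref{expansions}, its kernel has rank $j$ at $p_0$, and the $j$-th component of $U_n$ is $\Psi(p_0)\hat Q_n$. The lower bound in \eqref{NZL} gives
\begin{equation}\label{Vlower}
V_n\ge\frac1{3K}.
\end{equation}
By \eqref{Psi2}, \eqref{Qbounds}, the bound $t\le n$ and the inequality $(1+4t)^2\ge16t$,
\begin{equation}\label{thetabound}
\theta(p)^2\le Cj\,\frac{(2t)^j}{(1+4t)^{2j}}+e^{-K^{1/4}}\le Cj\,8^{-j}.
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:sharp}}
Take $j=\lfloor C_1^{-3/2}\kappa\rfloor$, so that $K$ and the degree of $\theta$ are at most $m$. By \eqref{Vlower} and \eqref{thetabound},
\[
\frac{nV_n}{m^2\sup\theta^2}\ge\frac{c\,8^j}{j\kappa^2}.
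\]
This is at least $e^{c\kappa}$ once $\kappa$ exceeds a large constant. The second inequality in the proposition is Theorem~\ref{thm:bounds}(i). \qed

\paragraph{Proof of Theorem~\ref{thm:threshold}(ii)}
Take $j=\lceil\log n/\log\log n\rceil$. Then $K$ and the degree of $\theta$ are $O(m_n^*)$, and $|\theta|\le1$. Let $\ell$ denote a factor bounded by a fixed power of $\log n$, which may change from line to line. In particular $K/\sqrt n\le\ell/\sqrt K$. By \eqref{Vlower}, it suffices to find an estimator with maximal risk at most $\ell e^{-\sqrt j}/K$.

Use the first $\lceil n/j\rceil$ sample points to estimate $t$. The kernel $n(\mathbf1\{x_1=x_2\}-1/K)$ has mean $t$, with $\zeta_1\le ntp_{\max}$ and $\zeta_2\le n^2p_{\max}$. Moreover $p_{\max}\le1/K+\sqrt{t/n}\le(1+\sqrt t)/K$. Split these points into $\lceil C\log n\rceil$ blocks of nearly equal size. The U-statistic of each block has variance at most $\ell(1+t)^2/K$. By Chebyshev's inequality and a binomial tail bound, the median $\hat t$ of the block statistics satisfies
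\begin{equation}\label{good}
|\hat t-t|\le\ell(1+t)/\sqrt K
\end{equation}
with probability at least $1-1/n$.

Compute $\hat Q\equiv\hat Q_{n'}$ from the other $n'=n-\lceil n/j\rceil$ points. Define
\[
T\equiv\begin{cases}\hat Q\,\phi(\hat\beta),\quad\text{where }\hat\beta\equiv\tfrac12\sqrt{K\hat t/n},&\text{if }j^{-1/2}\le\hat t\le j^{1/2},\\[2pt]0&\text{otherwise},\end{cases}
\]
and truncate $T$ to $[-1,1]$, which can only reduce its error. The failure of \eqref{good} contributes at most $4/n$ to the risk. We now condition on a value of $\hat t$ satisfying \eqref{good}.

Suppose first that $\hat t\notin[j^{-1/2},j^{1/2}]$. Then $t\le2j^{-1/2}$ or $t\ge j^{1/2}/2$. In either case \eqref{thetabound} gives
\[
(T-\theta)^2=\theta^2\le Cj\,(4j^{-1/2})^j+e^{-K^{1/4}}=n^{-1/2+o(1)} .
\]
This is negligible, because $e^{-\sqrt j}/K=n^{-1/3+o(1)}$.

Suppose next that $\hat t\in[j^{-1/2},j^{1/2}]$. Then $j^{-1/2}/2\le t\le2j^{1/2}$ and $\hat t=t(1+O(\ell/\sqrt K))$. Since $\|u-u_0\|_2\le\sqrt{Kt/n}\le\ell/K$, we have $\sin\beta<K^{-1/2}$, and every $u_i$ equals $K^{-1/2}(1+O(\ell/\sqrt K))$. It follows that
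\[
\beta=\tfrac12\sqrt{Kt/n}\,\big(1+O(\ell/\sqrt K)\big),\qquad|\hat\beta-\beta|\le\ell/\sqrt n .
\]
Between $\beta$ and $\hat\beta$, \eqref{dirichlet} gives $\chi_D^2\le(1+4t)^{-1}$. Bernstein's inequality gives $|\chi_D'|\le D$ and $|w'|\le CK$, so $|\phi'|\le\ell K(1+4t)^{-j}$ on that interval. With \eqref{Psi1}, we obtain
\[
|\phi(\hat\beta)|\le(1+4t)^{-j},\qquad|\phi(\hat\beta)-\Psi(p)|\le\ell K^{-1/2}(1+4t)^{-j}.
\]
Here $Kp_{\max}=1+O(\ell/\sqrt K)$, so $(np_{\max})^l/(n')_l\le CK^{-l}$ for $l\le j$. By \eqref{varQ} and \eqref{Qbounds}, $\var_p[\hat Q]\le\ell(1+2t)^j/K$. Since $\hat Q$ is unbiased and independent of $\hat t$, the conditional risk is at most
\[
\phi(\hat\beta)^2\var_p[\hat Q]+Q(z)^2\big(\phi(\hat\beta)-\Psi(p)\big)^2
\le\frac\ell K\,\frac{(1+2t)^j}{(1+4t)^{2j}}\le\frac\ell K\,(1+2j^{-1/2})^{-j}\le\frac\ell K\,e^{-\sqrt j}.
\]
All these bounds are uniform in $p$. Hence $V_n/R_n\ge e^{\sqrt j}/\ell\to\infty$. \qed

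\section{Proof of Corollary~\ref{cor:bounded}}\label{sec:pf4}

If $L>m$, the bound on $V_n$ follows from Theorem~\ref{thm:bounds}. Otherwise put $r\equiv Ln/(2m^2)$, so that $1<r\le n/(2m)$. Let $\|a(y)\|^2\equiv n^{-1}\sum_i|a_i(y)|^2$, where the $a_i$ are the rational functions in \eqref{ai}. For complex $y$ with $|y|\le r$, \eqref{urn} gives
\[
|\nu_y|\le\nu_{|y|}\prod_{l=1}^m\frac{n+lr}{n-lr}\le\nu_{|y|}\,e^{2.2m^2r/n}.
\]
Hence $\|a(y)\|\le2\sup|h|\,e^{1.1L}=e^{2.1L}\sigma/m$ on this disc. On the segment $[0,r]$ we have $\|a(y)\|\le\sigma/m$ by \eqref{aibound}.

The function $\log\|a\|$ is subharmonic on the disc slit along $[0,r]$. The substitution $y=rs^2$ identifies this domain with the upper half of the unit disc. It shows that the circle has harmonic measure $\frac4\pi\arctan(r^{-1/2})$ at $y=-1$. Therefore
\[
\log\frac{m\|a(-1)\|}\sigma\le2.1L\cdot\frac4{\pi\sqrt r}\le4m\sqrt{L/n}.
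\]
Now \eqref{ai} and the Efron--Stein inequality give the bound on $V_n$. The last assertion follows from the lower bound in \eqref{sandwich}. \qed

\end{document}
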